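\documentclass{article}

\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcounter{global}
\theoremstyle{definition}
\newtheorem{definition}[global]{Definition}
\theoremstyle{plain}
\newtheorem{theorem}[global]{Theorem}
\newtheorem{lemma}[global]{Lemma}
\newtheorem{corollary}[global]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\LL}{\mathbf{L}}
\newcommand{\MM}{\mathbf{M}}
\newcommand{\Fml}{\mathit{Fml}}
\newcommand{\bv}[1]{\llbracket #1\rrbracket}
\newcommand{\val}[1]{\lVert #1\rVert}
\newcommand{\prv}[1]{\lvert #1\rvert}
\newcommand{\lra}{\leftrightarrow}
\newcommand{\up}{{\uparrow}}
\renewcommand{\phi}{\varphi}

\begin{document}

\title{Pavelka-style completeness and\\ precompact residuated lattices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  We investigate over which complete residuated lattices the full propositional
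  and first-order fuzzy logics with truth constants have Pavelka-style complete
  deductive systems, in languages of all cardinalities. We introduce an algebraic
  condition, precompactness over the Boolean center, and prove that it is always
  sufficient. We prove that it is also necessary whenever the lattice is
  distributive, $n$-potent, algebraic, or continuous with a countable basis.
  In these classes, propositional and first-order completeness are therefore
  equivalent, and the logic with crisp equality is complete exactly over the
  continuous lattices with Lawson-continuous residuum. As an application, we show
  that continuity of the residuum characterizes completeness over chains, whereas
  its order continuity does not suffice even over G\"odel algebras.
\end{abstract}

\section{Introduction}
In this paper, we ask which structures of truth degrees support a logic where
degrees of provability agree with degrees of semantic entailment. This agreement
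is known as Pavelka-style completeness~\cite{Pav,Haj}. For some logics of atomic
formulas, every complete residuated lattice will do. This was shown for
equalities by Belohlavek~\cite{Be:Fel} and for inequalities by
Vychodil~\cite{Vy}. Vychodil contrasts his theorem with full first-order logic,
where completeness is tied to the continuity of connectives. On the real unit
interval, the meaning of this requirement is clear. For a general complete
residuated lattice $\LL$, it is not clear what the requirement should be, and we
show that its natural order-theoretic reading gives a wrong answer.

The condition we arrive at is a form of total boundedness. We call $\LL$
\emph{precompact} if $1$ is the supremum of the degrees $u$ for which finitely
many intervals $[u\otimes a,a]$ cover the lattice. Thus, up to precision $u$,
there are only finitely many truth degrees. We call $\LL$ \emph{centrally
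precompact} if the same holds when the choice of the interval is allowed to be
Boolean-valued, with values in the center of $\LL$.

Our main result has two parts. First, over any centrally precompact $\LL$, both
the propositional and the first-order logic are Pavelka-style complete. Second,
if either logic is complete in all languages, then $\LL$ is centrally precompact,
provided that $\LL$ is \emph{tame}. Tameness is a weak assumption. It holds for
all distributive $\LL$, hence for all complete MTL-, BL-, MV-, and Heyting
algebras. It also holds if $\LL$ is $n$-potent, algebraic, or continuous with
a countable basis, and it holds for every centrally precompact $\LL$. We do not
know whether the assumption can be omitted. For the logic with crisp equality, we
obtain the same results with precompactness in place of central precompactness.

Earlier results on full logics concern particular structures.
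Pavelka~\cite{Pav} proved propositional completeness over finite chains and over
the standard \L ukasiewicz algebra, and showed that over a chain the residuum has
to be continuous. Nov\'ak~\cite{Nov} obtained first-order completeness in the
\L ukasiewicz case, see also~\cite{Haj}. Turunen~\cite{Tur} proved propositional
completeness over injective MV-algebras and later extended it to complete ones.
Gerla~\cite{Ger} relates axiomatizability to continuity of abstract consequence
operators. Completeness with infinitary rules, which we do not allow, is studied
in~\cite{Cin}. Compactness theorems under topological assumptions on the degrees
go back to Chang and Keisler~\cite{CK}; see \cite{Kha,RZ} for versions concerning
fuzzy and quantale-valued logics. We assume no topology and no linearity, and in
the converse direction we derive the compactness of the degrees from the logic.
The proofs borrow several classic tools: G\"odel's pigeonhole
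formulas~\cite{God}, Henkin's witnesses~\cite{Hen}, Sikorski's extension
theorem~\cite{Sik}, and mixtures and Boolean powers from the theory of
Boolean-valued models~\cite{Bell,Man}.

The paper proceeds as follows. Section~\ref{sec:prelim} collects preliminaries
and Section~\ref{sec:logic} describes the logics. In Section~\ref{sec:prec}, we
introduce precompact and tame structures. Section~\ref{sec:compl} contains the
main results. In Section~\ref{sec:appl}, we apply them to particular classes of
structures.

\section{Preliminaries}\label{sec:prelim}
In this section, we recall residuated lattices, their centers, and the facts on
continuous lattices that we need.

\subsection{Complete Residuated Lattices}
Throughout, $\LL=\langle L,\wedge,\vee,\otimes,\to,0,1\rangle$ is a complete
residuated lattice with $0\ne1$, see~\cite{Be:FRS,GJKO}. That is, $L$ is a complete
lattice, $\otimes$ is a commutative monoid operation whose unit is the top
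element $1$, and $x\otimes y\le z$ iff $x\le y\to z$. We put $\neg x=x\to0$ and
$x\lra y=(x\to y)\wedge(y\to x)$. Powers refer to $\otimes$.

Recall that $\otimes$ distributes over all suprema and that
$(\bigvee_j x_j)\to y=\bigwedge_j(x_j\to y)$. In particular, if $D$ is directed
and $\bigvee D=1$, then $\bigvee_{d\in D}d^k=1$ for each $k$. We write
$x\sim_u y$ for $u\le x\lra y$, i.e., for $u\otimes x\le y$ and $u\otimes y\le x$.
For $\circ\in\{\wedge,\vee,\otimes,\to\}$,
\begin{align}
  x\sim_u y \text{ and } y\sim_v z &\text{ imply } x\sim_{u\otimes v}z,
  \label{eq:tra}\\
  x\sim_u x' \text{ and } y\sim_v y' &\text{ imply }
  x\circ y\sim_{u\otimes v}x'\circ y'. \label{eq:com}
\end{align}

\subsection{Boolean Parts}
The \emph{center} $Z(\LL)=\{b\in L;\, b\vee\neg b=1\}$ is a subalgebra of $\LL$
and a Boolean algebra. For $b\in Z(\LL)$ and $x\in L$, we have
$b\otimes x=b\wedge x$, so $b\wedge{}$ distributes over all suprema. The center
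is $\{0,1\}$ iff $\LL$ is directly indecomposable.

By a \emph{Boolean part} of $\LL$ we mean a subalgebra $B$ of $Z(\LL)$ which is
closed under all suprema of $\LL$. It is then closed under all infima because
$\bigwedge_j b_j=\neg\bigvee_j\neg b_j$. For instance, $\{0,1\}$ is always
a Boolean part. Given $B$, put
\begin{align*}
  \bv{x\le y}=\textstyle\bigvee\{b\in B;\, b\wedge x\le y\},\qquad
  \bv{x\nleq y}=\neg\bv{x\le y}.
\end{align*}
For $b\in B$, we have $b\le\bv{x\le y}$ iff $b\wedge x\le y$, and we then say
that $x\le y$ holds \emph{on} $b$. An inequality which holds on each $b_j$ holds
on $\bigvee_j b_j$. Furthermore,
\begin{align}
  \textstyle\bv{\bigvee_j x_j\le y}=\bigwedge_j\bv{x_j\le y}. \label{eq:sup}
\end{align}
We use the same terminology for $=$ and $\sim_u$. Since $x\sim_u y$ on $b$ means
$x\sim_{b\otimes u}y$ and $b$ is idempotent, \eqref{eq:tra} and \eqref{eq:com}
remain valid on $b$. In particular, equality on $b$ is a congruence of $\LL$.
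Note also that $x=x'$ on $b$ implies $b\wedge\bv{x\le y}=b\wedge\bv{x'\le y}$.

A \emph{partition} is a family $(b_j)$ of pairwise disjoint, possibly zero,
elements of $B$ with supremum $1$. The \emph{mixture} of degrees $x_j$ along
$(b_j)$ is $\bigvee_j(b_j\wedge x_j)$. It equals $x_j$ on $b_j$. A subset of $L$
is \emph{stable} if it is closed under mixtures. By well-ordering the indices,
the members of any family in $B$ can be decreased so that they become pairwise
disjoint and keep their supremum.

\subsection{Continuous Lattices}
We write $u\ll x$ if each directed $D$ with $x\le\bigvee D$ has a member above
$u$. An element $x$ is \emph{compact} if $x\ll x$. A complete lattice is
\emph{continuous} if each $x$ is the supremum of the directed set
$\{u;\,u\ll x\}$. We use the following facts from~\cite[Chapters I and III]{CLD}.
The \emph{Lawson topology} of a continuous lattice is compact and Hausdorff, all
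intervals $[x,y]$ are closed, and $\up u=[u,1]$ is a neighborhood of $1$ whenever
$u\ll1$. The topology is metrizable if the lattice has a countable basis. Complete
chains are continuous and their Lawson topology is the order topology. A subset of
a continuous lattice closed under all infima and suprema is a continuous lattice.
Continuous Boolean algebras are atomic.

\section{Syntax and Semantics of Full Fuzzy Logics}\label{sec:logic}
This section specifies the logics we consider and what we mean by their
completeness.

\subsection{Formulas, Models, and Semantic Entailment}
Formulas of the \emph{propositional logic over} $\LL$ are built from a set of
atoms and constants $\overline a$ ($a\in L$) by $\wedge,\vee,\otimes,\to$. We
denote connectives and their truth functions by the same symbols. An
\emph{evaluation} is a map $e\colon\Fml\to L$ which commutes with the connectives
and satisfies $e(\overline a)=a$. It is a \emph{model} of
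$\Sigma\colon\Fml\to L$ if $\Sigma(\phi)\le e(\phi)$ for all $\phi$. We put
\begin{align}
  \val\psi_\Sigma=\textstyle\bigwedge\{e(\psi);\, e\text{ is a model of }\Sigma\}.
  \label{eq:ent}
\end{align}
Sets of formulas are identified with their characteristic functions.

The \emph{first-order logic over} $\LL$ has the same connectives and constants,
both quantifiers, and arbitrary function and relation symbols of finite, possibly
zero, arities. A \emph{structure} $\MM$ interprets the symbols by ordinary
functions and $L$-valued relations on a non-empty set $M$. The quantifiers
$\forall$ and $\exists$ are interpreted by infima and suprema. Here $\Fml$ is the
set of sentences, and models and entailment are defined as above, using the maps
$\phi\mapsto\val\phi_\MM$ in place of evaluations. The logic \emph{with crisp
equality} has in addition a symbol $\approx$ which is always interpreted by the
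$\{0,1\}$-valued identity relation.

We handle equality by means of an auxiliary logic. For a Boolean part $B$, the
\emph{$B$-logic} is the propositional logic in which some atoms may be declared
\emph{sharp} and all evaluations are required to send sharp atoms to $B$.

\subsection{Proofs and Provability Degrees}
We use deductive systems in the sense of~\cite{Pav,Haj,Vy}. An $n$-ary rule
consists of a partial map $R_1$ from $\Fml^n$ to $\Fml$ and a map
$R_2\colon L^n\to L$ which preserves non-empty suprema in each argument. It infers
$\langle R_1(\phi_1,\dots,\phi_n),R_2(x_1,\dots,x_n)\rangle$ from
$\langle\phi_1,x_1\rangle,\dots,\langle\phi_n,x_n\rangle$. A \emph{deductive
system} is a set of rules together with a map $A\colon\Fml\to L$ of axioms.
A \emph{proof} from $\Sigma$ is a finite sequence of pairs, each of which is of
the form $\langle\phi,\Sigma(\phi)\rangle$ or $\langle\phi,A(\phi)\rangle$, or is
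inferred from earlier pairs. The \emph{provability degree} $\prv\psi_\Sigma$ is
the supremum of all $x$ such that $\langle\psi,x\rangle$ has a proof from $\Sigma$.

\begin{definition}
  A logic is \emph{Pavelka-style complete} if for each of its languages, of any
  cardinality, there is a deductive system with $\prv\psi_\Sigma=\val\psi_\Sigma$
  for all $\Sigma\colon\Fml\to L$ and $\psi\in\Fml$. It is \emph{finitary} if in
  each language, for each set $\Sigma$ of formulas and each $\psi$,
  \begin{align*}
    \val\psi_\Sigma=\textstyle\bigvee\{\val\psi_{\Sigma_0};\,
    \Sigma_0\subseteq\Sigma\text{ is finite}\}.
  \end{align*}
\end{definition}

A Pavelka-style complete logic is finitary. Indeed, a proof from a set $\Sigma$
is also a proof from the finite set of those members of $\Sigma$ which occur in it.

\section{Precompact Structures of Degrees}\label{sec:prec}
We now introduce the algebraic conditions which appear in the main results.

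\begin{definition}
  Let $B$ be a Boolean part of $\LL$ and let $u\in L$. Put
  \begin{align*}
    \beta_a(x)=\bv{u\otimes a\le x}\wedge\bv{x\le a}.
  \end{align*}
  A finite set $F\subseteq L$ is a \emph{$u$-net} over $B$ if
  $\bigvee_{a\in F}\beta_a(x)=1$ for all $x\in L$. Let $N_B$ be the set of all $u$
  for which there is a $u$-net over $B$. We call $\LL$ \emph{$B$-precompact} if
  $\bigvee N_B=1$. We call it \emph{precompact} if it is $\{0,1\}$-precompact, and
  \emph{centrally precompact} if it is $B$-precompact for some Boolean part $B$.
\end{definition}

\begin{example}
  Every finite $\LL$ is precompact. So is the standard \L ukasiewicz algebra,
  where $\{\frac1n,\dots,\frac nn\}$ is a $(1-\frac1n)$-net. A complete Boolean
  algebra $B$ is $B$-precompact, with the $1$-net $\{0,1\}$. Let $X$ be its Stone
  space. In the complete MV-algebra of continuous maps $X\to[0,1]$, the
  $\{0,1\}$-valued maps form a Boolean part, over which the constant maps
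  $\frac1n,\dots,\frac nn$ form a $(1-\frac2n)$-net for $n\ge2$. Hence this
  algebra is centrally precompact.
\end{example}

\begin{lemma}\label{le:nets}
  Let $B$ be a Boolean part of $\LL$.
  \begin{enumerate}
  \item[(a)] The set $N_B$ is directed.
  \item[(b)] Let $Y\subseteq L$ be finite. Suppose that for each $x\in L$ there
    are $b_y\in B$ $(y\in Y)$ with supremum $1$ such that $x\sim_u y$ on $b_y$.
    Then $u^2\in N_B$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) The set $\{1\}$ is a $0$-net. If $F$ is a $u$-net and $F'$ is a $u'$-net,
  then $\{a\wedge a';\,a\in F,\,a'\in F'\}$ is a $(u\vee u')$-net because
  $(u\vee u')\otimes(a\wedge a')\le(u\otimes a)\vee(u'\otimes a')$.

  (b) On $b_y$, we have $u^2\otimes(u\to y)\le u\otimes y\le x\le u\to y$. Thus,
  $\{u\to y;\,y\in Y\}$ is a $u^2$-net.
\end{proof}

Precompactness has the following topological meaning.

\begin{theorem}\label{th:top}
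  $\LL$ is precompact iff its lattice is continuous and
  ${\to}\colon L\times L\to L$ is continuous in the Lawson topology.
\end{theorem}
\begin{proof}
  Put $N=N_{\{0,1\}}$ and $V_u(x)=\{y;\,x\sim_u y\}=[u\otimes x,u\to x]$.

  Let $\LL$ be precompact and let $F$ be a $u$-net. If $D$ is directed and
  $x\le\bigvee D$, then some $[u\otimes a,a]$ with $a\in F$ contains a cofinal
  subset of $D$. Hence $x\le a$, and $u\otimes x$ is below a member of $D$. Thus,
  $u\otimes x\ll x$ for all $u\in N$, and the lattice is continuous.
  Remove from $L$ those intervals $[u\otimes a,a]$, $a\in F$, which do not contain
  $x$. The rest is an open set containing $x$. Each of its members shares an
  interval with $x$ and so belongs to $V_u(x)$. The sets $V_u(x)$, $u\in N$,
  therefore form a filtered family of closed neighborhoods of $x$ with
  intersection $\{x\}$. By compactness, they form a neighborhood base. Given
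  $u\in N$, we have $u\ll1$ and so $u\le v^2$ for some $v\in N$. By~\eqref{eq:com},
  $\to$ maps $V_v(x)\times V_v(y)$ into $V_u(x\to y)$.

  Conversely, let $u\ll1$. Since $\up u$ is a neighborhood of $x\to x=1$, the
  continuity of $\to$ makes $V_u(x)$ a neighborhood of $x$. Finitely many of these
  sets cover $L$, so $u^2\in N$ by Lemma~\ref{le:nets}. Finally,
  $\bigvee_{u\ll1}u^2=1$.
\end{proof}

Next, we describe the structures for which we prove necessity. For $c\in L$, let
$\delta(c)$ be the infimum of the degrees
\begin{align}
  \textstyle\bigvee\{s_1\wedge\dots\wedge s_k;\, s_1\in S_1,\dots,s_k\in S_k\},
  \label{eq:delta}
\end{align}
where $k\ge1$ and $S_1,\dots,S_k$ range over non-empty finite subsets of $L$ with
$c\le\bigvee S_i$.

\begin{definition}
  $\LL$ is \emph{distributive at $1$} if $\bigvee_n\delta(c_n)=1$ for each
  sequence $c_1\le c_2\le\cdots$ with supremum $1$. It is \emph{tame} if it is
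  distributive at $1$ or its lattice is continuous with a countable basis.
\end{definition}

\begin{lemma}\label{le:tame}
  $\LL$ is distributive at $1$ in each of the following cases:
  \begin{enumerate}
  \item[(a)] its lattice is distributive;
  \item[(b)] it is $r$-potent for some $r$, i.e., $x^{r+1}=x^r$ for all $x$;
  \item[(c)] $1$ is a supremum of compact elements, e.g., the lattice is algebraic;
  \item[(d)] it is centrally precompact.
  \end{enumerate}
\end{lemma}
\begin{proof}
  Let $c_n$ increase to $1$. In case (a), $\delta(c_n)\ge c_n$. In general,
  \eqref{eq:delta} is at least
  $\bigvee S_1\otimes\dots\otimes\bigvee S_k\ge c^k$. In case (b), this gives
  $\delta(c_n)\ge c_n^r$. In case (c), let $v$ be compact. From
  $v=\bigvee_n(v\otimes c_n)$ we get $v=v\otimes c_n$ for some $n$. Hence
  $v\le c_n^k$ for all $k$, and $v\le\delta(c_n)$.

  In case (d), let $F$ be a $u$-net over $B$ and put
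  \begin{align*}
    b_n=\textstyle\bigwedge_{G\subseteq F}
    \bigl(\bv{c_n\le\bigvee G}\to\bv{1\le\bigvee G}\bigr).
  \end{align*}
  By~\eqref{eq:sup}, $b_n$ increases to $1$. Let $S$ be finite with
  $c_n\le\bigvee S$ and let $h\colon S\to F$. On
  $b_n\wedge\bigwedge_{s\in S}\beta_{h(s)}(s)$, we have $c_n\le\bigvee h(S)$, hence
  $\bigvee h(S)=1$, and also $h(s)\le u\to s$ for $s\in S$. Taking the supremum
  over $h$, we obtain $b_n\le\bigvee_{s\in S}(u\to s)$. Multiply these inequalities
  for $S=S_1,\dots,S_k$. Since $b_n$ is idempotent and
  \begin{align*}
    u\otimes(u\to s_1)\otimes\dots\otimes(u\to s_k)\le s_1\wedge\dots\wedge s_k,
  \end{align*}
  we get $u\otimes b_n\le\delta(c_n)$. Thus, $u\le\bigvee_n\delta(c_n)$ for all
  $u\in N_B$.
\end{proof}

\section{Completeness of Full Fuzzy Logics}\label{sec:compl}
In this section, we first construct complete deductive systems from nets. Then we
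recover nets from the assumption that the logic is finitary.

\subsection{Sufficiency of Precompactness}
In this subsection, $B$ is a fixed Boolean part and $\LL$ is $B$-precompact. No
tameness is assumed. The first lemma says that suprema and infima of stable sets
are approximated by a bounded number of witnesses.

\begin{lemma}\label{le:wit}
  Let $F$ be a $u$-net and let $S\subseteq L$ be non-empty and stable. Then there
  are $s_a\in S$ $(a\in F)$ such that
  \begin{align*}
    \textstyle u\otimes\bigvee S\le\bigvee_{a\in F}s_a
    \quad\text{and}\quad u\otimes\bigwedge_{a\in F}s_a\le\bigwedge S.
  \end{align*}
\end{lemma}
\begin{proof}
  Fix $a\in F$. Choose pairwise disjoint $b_s\le\beta_a(s)$ in $B$ ($s\in S$) with
  supremum $b=\bigvee_{s\in S}\beta_a(s)$. Let $s_a\in S$ be the mixture which
  equals $s$ on $b_s$ and some fixed member of $S$ on $\neg b$. Then
  $b\le\beta_a(s_a)$. Hence, for any $s\in S$, both $s$ and $s_a$ lie between
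  $u\otimes a$ and $a$ on $\beta_a(s)$, and so $s\sim_u s_a$ on $\beta_a(s)$. Since
  $\bigvee_a\beta_a(s)=1$, we get $u\otimes s\le\bigvee_a s_a$ and
  $u\otimes\bigwedge_a s_a\le s$.
\end{proof}

The second lemma provides a Boolean-valued substitute for limits along
ultrafilters.

\begin{lemma}\label{le:lim}
  For each directed set $I$ there is a map $\lim\colon L^I\to L$ such that
  \begin{enumerate}
  \item[(a)] $\lim$ commutes with $\wedge,\vee,\otimes,\to$, sends each constant
    family to its value, and maps $B^I$ into $B$;
  \item[(b)] if $c\in L$ and for each $m\in L$ we have
    $\bv{x_i\le m}\le\bv{c\le m}$ for all sufficiently large $i$, then
    $c\le\lim x_i$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  The constant families embed $B$ into the quotient of $B^I$ by eventual equality.
  By Sikorski's theorem~\cite{Sik}, a homomorphism from a subalgebra of a Boolean
  algebra into a complete Boolean algebra extends to the whole algebra. Thus,
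  there is a Boolean homomorphism $\sigma\colon B^I\to B$ which sends constant
  families to their values and satisfies $\sigma(b_i)\le\sigma(b'_i)$ whenever
  $b_i\le b'_i$ eventually. Put
  \begin{align*}
    \lim x_i=\textstyle\bigvee_{a\in L}\bigl(a\wedge\sigma(\bv{a\le x_i})\bigr).
  \end{align*}
  The limit of the constant family $c$ is $c$, since $a\wedge\bv{a\le c}\le c$ with
  equality for $a=c$.

  Suppose that $v\otimes x_i\le y_i$ on $b_i$ for each $i$. Then
  $b_i\wedge\bv{a\le x_i}\le\bv{v\otimes a\le y_i}$, and therefore
  \begin{align}
    \sigma(b_i)\wedge(v\otimes\lim x_i)\le
    \textstyle\bigvee_{a\in L}\bigl((v\otimes a)\wedge
    \sigma(\bv{v\otimes a\le y_i})\bigr)\le\lim y_i. \label{eq:lip}
  \end{align}
  That is, $v\otimes\lim x_i\le\lim y_i$ on $\sigma(b_i)$. For $b_i\in B$, we have
  $1\le b_i$ on $b_i$ and $b_i\le0$ on $\neg b_i$, so \eqref{eq:lip} gives
  $\lim b_i=\sigma(b_i)\in B$.

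  Let $F$ be a $u$-net, let $a,a'\in F$, and put
  $b_i=\beta_a(x_i)\wedge\beta_{a'}(y_i)$. On $b_i$, we have $x_i\sim_u a$,
  $y_i\sim_u a'$, and $x_i\circ y_i\sim_{u^2}a\circ a'$. By \eqref{eq:lip}
  and~\eqref{eq:com},
  \begin{align*}
    \lim(x_i\circ y_i)\sim_{u^2}a\circ a'\sim_{u^2}(\lim x_i)\circ(\lim y_i)
    \quad\text{on }\sigma(b_i).
  \end{align*}
  As $a,a'$ range over the finite set $F$, the elements $\sigma(b_i)$ have
  supremum $1$. Thus, $\lim(x_i\circ y_i)\sim_{u^4}(\lim x_i)\circ(\lim y_i)$.
  Since $\bigvee_{u\in N_B}u^4=1$ by Lemma~\ref{le:nets}, this proves (a).

  Under the assumption of (b), $\beta_a(x_i)\le\bv{c\le a}$ eventually. Hence, on
  $\sigma(\beta_a(x_i))$ we have $c\le a$ and, by~\eqref{eq:lip},
  $u\otimes a\le\lim x_i$. It follows that $u\otimes c\le\lim x_i$ for all
  $u\in N_B$, which proves (b).
\end{proof}

We can now describe a deductive system for the $B$-logic. For a formula $\psi$ and
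a finite set
$\Delta=\{\langle\phi_1,m_1\rangle,\dots,\langle\phi_n,m_n\rangle\}
\subseteq\Fml\times L$, put
\begin{align*}
  v(\Delta,\psi)=\textstyle\bigwedge_e
  \bigl(\bigl(\bigwedge_{k=1}^n\bv{e(\phi_k)\nleq m_k}\bigr)\to e(\psi)\bigr),
\end{align*}
where $e$ ranges over all evaluations. This degree is determined by the truth
tables of $\phi_1,\dots,\phi_n,\psi$. We use the rules of \emph{threshold} and
\emph{inconsistency}:
\begin{align*}
  \mathrm{Thr}\colon\
  \frac{\langle\phi_1,x_1\rangle,\dots,\langle\phi_n,x_n\rangle}
  {\bigl\langle\psi,\,v(\Delta,\psi)\wedge\bigwedge_{k=1}^n\bv{x_k\nleq m_k}\bigr\rangle},
  \qquad
  \mathrm{Inc}\colon\
  \frac{\langle\overline0,x\rangle}{\langle\psi,\chi(x)\rangle},
\end{align*}
where $\chi(0)=0$ and $\chi(x)=1$ for $x\ne0$. The second rule is a variant of
Pavelka's rule for testing consistency~\cite{Pav}. The instances of Thr with $n=0$
serve as axioms. Both rules preserve non-empty suprema, see~\eqref{eq:sup}. They
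are also sound: if $e$ gives each premise at least the indicated degree, then the
same holds for the conclusion. Hence $\prv\psi_\Sigma\le\val\psi_\Sigma$.

\begin{lemma}\label{le:prop}
  In the $B$-logic, $\prv\psi_\Sigma=\val\psi_\Sigma$. It suffices to use proofs
  in which $\mathrm{Thr}$ is applied once, to pairs
  $\langle\phi,\Sigma(\phi)\rangle$, and is possibly followed by $\mathrm{Inc}$.
\end{lemma}
\begin{proof}
  Let $d(\psi)$ be the supremum of the degrees which $\psi$ obtains by such an
  application of Thr. If $d(\overline0)\ne0$, then Inc proves each formula to
  degree $1$ and we are done. Assume $d(\overline0)=0$. We show that
  $\val\psi_\Sigma\le d(\psi)$.

  For a finite $\Gamma\subseteq\Fml\times L$ and an evaluation $e$, put
  \begin{align*}
    g_\Gamma(e)&=\textstyle\bigwedge_{\langle\phi,m\rangle\in\Gamma}
    \bigl(\bv{e(\phi)\le m}\to\bv{\Sigma(\phi)\le m}\bigr)\in B,\\
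    w_\Gamma(\psi)&=\textstyle\bigwedge_e\bigl(g_\Gamma(e)\to e(\psi)\bigr).
  \end{align*}
  We claim that $w_\Gamma(\psi)\le d(\psi)$ for every $\psi$. The elements
  \begin{align*}
    b_\Delta=\textstyle\bigwedge_{\langle\phi,m\rangle\in\Delta}\bv{\Sigma(\phi)\nleq m}
    \wedge\bigwedge_{\langle\phi,m\rangle\in\Gamma\setminus\Delta}\bv{\Sigma(\phi)\le m}
    \qquad(\Delta\subseteq\Gamma)
  \end{align*}
  form a partition. For each $e$, we have
  $b_\Delta\wedge\bigwedge_{\langle\phi,m\rangle\in\Delta}\bv{e(\phi)\nleq m}
  \le g_\Gamma(e)$. Hence $b_\Delta\wedge w_\Gamma(\psi)\le v(\Delta,\psi)$, and so
  \begin{align*}
    b_\Delta\wedge w_\Gamma(\psi)\le v(\Delta,\psi)\wedge
    \textstyle\bigwedge_{\langle\phi,m\rangle\in\Delta}\bv{\Sigma(\phi)\nleq m}
    \le d(\psi).
  \end{align*}
  The claim follows. For $\overline0$, it gives $\neg\bigvee_e g_\Gamma(e)=0$,
  i.e., $\bigvee_e g_\Gamma(e)=1$.

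  Let $E_\Gamma=\{e;\,g_\Gamma(e)=1\}$. The pointwise mixture $e$ of evaluations
  $e_j$ along a partition $(b_j)$ is an evaluation, because equality on $b_j$ is
  a congruence and $B$ is stable. Moreover,
  $b_j\wedge g_\Gamma(e)=b_j\wedge g_\Gamma(e_j)$. Thus, $E_\Gamma$ is closed under
  mixtures. It is non-empty: mix all evaluations $e$ along a partition with
  $b_e\le g_\Gamma(e)$. Given any $e$, mixing $e$ on $g_\Gamma(e)$ with a member of
  $E_\Gamma$ on $\neg g_\Gamma(e)$ yields $e'\in E_\Gamma$ such that
  $e'(\psi)\le g_\Gamma(e)\to e(\psi)$. Therefore,
  \begin{align*}
    \textstyle\bigwedge\{e(\psi);\,e\in E_\Gamma\}\le w_\Gamma(\psi)\le d(\psi).
  \end{align*}

  Let $F$ be a $u$-net. By Lemma~\ref{le:wit}, there are
  $e_{\Gamma,a}\in E_\Gamma$ ($a\in F$) with
  \begin{align}
    u\otimes\textstyle\bigwedge_{a\in F}e_{\Gamma,a}(\psi)\le d(\psi).
    \label{eq:approx}
  \end{align}
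  Order the sets $\Gamma$ by inclusion and put
  $e_a(\phi)=\lim_\Gamma e_{\Gamma,a}(\phi)$. By Lemma~\ref{le:lim}(a), $e_a$ is an
  evaluation. As soon as $\langle\phi,m\rangle\in\Gamma$, we have
  $\bv{e_{\Gamma,a}(\phi)\le m}\le\bv{\Sigma(\phi)\le m}$, so $e_a$ is a model of
  $\Sigma$ by Lemma~\ref{le:lim}(b). Since $F$ is finite and does not depend on
  $\Gamma$, we may pass to the limit in~\eqref{eq:approx} and get
  \begin{align*}
    u\otimes\val\psi_\Sigma\le u\otimes\textstyle\bigwedge_{a\in F}e_a(\psi)\le d(\psi).
  \end{align*}
  It remains to take the supremum over $u\in N_B$.
\end{proof}

We turn to first-order logic. If crisp equality is present, we assume $B=\{0,1\}$.
Fix a $u$-net $F_u$ for each $u\in N_B$. Given a language, add new object
constants $k_{\phi,u,a}$ for each formula $\phi(x)$ with at most the variable $x$
free, each $u\in N_B$, and each $a\in F_u$. Repeat this for the newly arising
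formulas, in $\omega$ stages. Let $H$ consist of the following sentences of the
resulting \emph{extended language}, where $t$ ranges over closed terms:
\begin{align*}
  &(\forall x)\phi\to\phi(t), &
  &\textstyle\bigl(\overline u\otimes\bigwedge_{a\in F_u}\phi(k_{\phi,u,a})\bigr)
    \to(\forall x)\phi,\\
  &\phi(t)\to(\exists x)\phi, &
  &\textstyle\bigl(\overline u\otimes(\exists x)\phi\bigr)
    \to\bigvee_{a\in F_u}\phi(k_{\phi,u,a}).
\end{align*}
We regard sentences of the extended language as propositional formulas whose atoms
are the relational atomic sentences and the sentences $(\forall x)\phi$ and
$(\exists x)\phi$. With crisp equality, the atoms $t\approx t'$ are declared sharp,
and $H$ also contains all $t\approx t$ and $t\approx t'\to(\phi(t)\to\phi(t'))$.

\begin{lemma}\label{le:henkin}
  The maps $\phi\mapsto\val\phi_\MM$ on the sentences of the original language are
  exactly the restrictions of the propositional models of $H$.
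\end{lemma}
\begin{proof}
  Let $e$ be a model of $H$. Since $\bigvee N_B=1$, we have
  $e((\forall x)\phi)=\bigwedge_t e(\phi(t))$ and
  $e((\exists x)\phi)=\bigvee_t e(\phi(t))$. Let $\MM$ be the algebra of closed
  terms with the relations given by $e$. By induction, $\val\phi_\MM=e(\phi)$ for
  all sentences. With equality, the relation $e(t\approx t')=1$ is a congruence
  which preserves the values of formulas. We factor by it, and $\approx$ becomes
  the crisp identity because its atoms are sharp.

  Conversely, let $\MM$ be a structure. We form its Boolean power $\MM'$, whose
  elements are the partitions $f\colon M\to B$. For tuples $\vec f$ and $\vec m$ of
  equal length, write $\vec f(\vec m)=\bigwedge_k f_k(m_k)$. For fixed $\vec f$,
  these elements form a partition. Interpret relation symbols $R$ and function
  symbols $h$ by
  \begin{align*}
    R^{\MM'}(\vec f)&=\textstyle\bigvee_{\vec m}
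      \bigl(\vec f(\vec m)\wedge R^\MM(\vec m)\bigr), &
    h^{\MM'}(\vec f)(m)&=\textstyle\bigvee\{\vec f(\vec m);\,h^\MM(\vec m)=m\}.
  \end{align*}
  For $B=\{0,1\}$, this is a copy of $\MM$, so crisp equality remains crisp.
  We claim that
  \begin{align}
    \val{\phi(\vec f)}_{\MM'}=\val{\phi(\vec m)}_\MM\quad\text{on }\vec f(\vec m).
    \label{eq:power}
  \end{align}
  Induction on terms gives $\vec f(\vec m)\le t^{\MM'}(\vec f)(t^\MM(\vec m))$,
  which settles atomic formulas. Connectives preserve~\eqref{eq:power}. For
  quantifiers, put $b=\vec f(\vec m)$ and $x_m=\val{\phi(m,\vec m)}_\MM$. For any
  $g\in M'$, the degree $\val{\phi(g,\vec f)}_{\MM'}$ equals $x_m$ on
  $b\wedge g(m)$. Hence it lies between $\bigwedge_m x_m$ and $\bigvee_m x_m$ on
  $b$, and it equals $x_m$ on $b$ if $g(m)=1$. This proves~\eqref{eq:power}.

  In particular, sentences have the same values in $\MM$ and $\MM'$. Furthermore,
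  each set $\{\val{\phi(g,\vec f)}_{\MM'};\,g\in M'\}$ is stable.
  Indeed, by~\eqref{eq:power}, the mixture along $(b_j)$ of the values at $g_j$ is
  the value at the partition $g(m)=\bigvee_j(b_j\wedge g_j(m))$. By
  Lemma~\ref{le:wit}, we can therefore interpret the new constants in $\MM'$, stage
  by stage, so that all members of $H$ get value $1$. The values of sentences in
  this expansion form the desired model of $H$.
\end{proof}

\begin{theorem}[completeness]\label{th:suff}
  If $\LL$ is centrally precompact, then the propositional and the first-order
  logic over $\LL$ are Pavelka-style complete. If $\LL$ is precompact, then so is
  the first-order logic with crisp equality.
\end{theorem}
\begin{proof}
  The propositional case is Lemma~\ref{le:prop} without sharp atoms. In the
  first-order cases, extend $\Sigma$ by $0$ to the new sentences and raise it to
  $1$ on $H$. By Lemma~\ref{le:henkin}, propositional entailment from this theory
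  agrees with first-order entailment from $\Sigma$ on the original sentences.

  Consider the instances of Thr whose conclusion is an original sentence and whose
  premises are original sentences or members of $H$. Delete the premises from $H$
  and fix their degrees to $1$. Together with Inc, this gives a deductive system in
  the original language, where the axiom degree of $\psi$ is the supremum of the
  degrees given to $\psi$ by the instances with no premise left. The system is sound
  by Lemma~\ref{le:henkin}. It reproduces the proofs described in
  Lemma~\ref{le:prop}, except those with a premise of degree $0$, and these yield
  only degree $0$. Hence it is complete.
\end{proof}

\subsection{Necessity of Precompactness}
We first reduce all three logics to a $B$-logic.

\begin{lemma}\label{le:transfer}
  If the propositional or the first-order logic over $\LL$ is finitary, then
  $Z(\LL)$ is a Boolean part and the $Z(\LL)$-logic is finitary. If the logic with
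  crisp equality is finitary, then the $\{0,1\}$-logic is finitary.
\end{lemma}
\begin{proof}
  Ordinary atoms can be represented by nullary relation symbols. With crisp
  equality, each sharp atom $z$ can be represented by $c_z\approx d_z$, using its
  own pair of object constants. This proves the second claim and reduces the first
  one to the propositional case.

  Let $b_j\in Z(\LL)$ and $s=\bigvee_j b_j$. Let $\Sigma$ consist of $p\vee\neg p$,
  $p\to\overline s$, and all $\overline{b_j}\to p$. Each finite subset of $\Sigma$
  has a model, in which the value of $p$ is a finite supremum of the $b_j$. Thus,
  $\val{\overline0}_\Sigma=0$ and $\Sigma$ has a model $e$. Necessarily,
  $s=e(p)\in Z(\LL)$. So $Z(\LL)$ is a Boolean part. Entailment from a set $\Sigma$
  in the $Z(\LL)$-logic is ordinary entailment from $\Sigma$ together with
  $z\vee\neg z$ for all sharp $z$. Hence it is finitary as well.
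\end{proof}

In the next three lemmas, $B$ is a Boolean part such that the $B$-logic is
finitary. For a set $\Sigma$ of formulas and an atom $p$, let $\pi_\Sigma(p)$ be
the supremum of $e(p)$ over all models $e$ of $\Sigma$. For $n\ge1$, let
\begin{align*}
  \gamma_n=\textstyle\bigwedge_{x_0,\dots,x_n\in L}\ \bigvee_{i<j}(x_i\lra x_j).
\end{align*}
This is the degree of validity of G\"odel's formula~\cite{God} which says that
there are at most $n$ truth values. Clearly, $\gamma_1\le\gamma_2\le\cdots$.

\begin{lemma}\label{le:fin}
  The following assertions hold.
  \begin{enumerate}
  \item[(a)] If $c\le\pi_{\Sigma_0}(p)$ for all finite $\Sigma_0\subseteq\Sigma$,
    then $c\le\pi_\Sigma(p)$.
  \item[(b)] $\bigvee_n\gamma_n=1$.
  \item[(c)] If $S\subseteq L$ and $\bigvee S=1$, then $\bigvee_{s\in S}s^2=1$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  (a) For $q=\pi_\Sigma(p)$, we have
  \begin{align*}
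    1=\val{p\to\overline q}_\Sigma
    =\textstyle\bigvee_{\Sigma_0}\bigl(\pi_{\Sigma_0}(p)\to q\bigr)\le c\to q.
  \end{align*}

  (b) Let $\kappa>|L|$ be an infinite cardinal and let
  $\Sigma=\{(p_\xi\lra p_\eta)\to p;\ \xi<\eta<\kappa\}$. Each evaluation gives two
  of the atoms $p_\xi$ the same value, so $\val p_\Sigma=1$. A finite
  $\Sigma_0\subseteq\Sigma$ involves at most $n+1$ of them, for some $n\ge1$. We may
  give them arbitrary values $x_0,\dots,x_n$ and obtain a model of $\Sigma_0$ with
  $e(p)=\bigvee_{i<j}(x_i\lra x_j)$. Hence $\val p_{\Sigma_0}\le\gamma_n$.

  (c) For $s_0,\dots,s_n\in S$,
  \begin{align*}
    \gamma_n\otimes s_0\otimes\dots\otimes s_n\le
    \textstyle\bigvee_{i<j}\bigl((s_i\lra s_j)\otimes s_i\otimes s_j\bigr)
    \le\bigvee_{s\in S}s^2.
  \end{align*}
  The supremum of the left-hand sides is $\gamma_n$. Now apply (b).
\end{proof}

Part (b) says that $L$ is almost finite from the point of view of the logic. To
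get actual nets, we have to make one simultaneous choice of an approximant for all
elements of $L$. Part (a) allows us to do so.

\begin{lemma}\label{le:nec1}
  If $\LL$ is distributive at $1$, then it is $B$-precompact.
\end{lemma}
\begin{proof}
  Fix $n\ge1$. Take ordinary atoms $p,r_1,\dots,r_n$ and sharp atoms $z_{x,k}$ for
  $x\in L$ and $1\le k\le n$. For $X\subseteq L$, let $\Sigma^n_X$ consist of
  \begin{align*}
    z_{x,1}\vee\dots\vee z_{x,n},\qquad
    (p\otimes z_{x,k})\to(\overline x\lra r_k)\qquad(x\in X,\ 1\le k\le n).
  \end{align*}

  Let $X$ be finite and non-empty. For each $\tau\in X^{n+1}$, the set
  $S_\tau=\{\tau_i\lra\tau_j;\,i<j\}$ has supremum at least $\gamma_n$. Choose one
  member from each $S_\tau$ and let $u$ be the infimum of the chosen members. Among
  any $n+1$ elements of $X$, two are then related by $\sim_u$. Hence a maximal set
  $Y\subseteq X$ of pairwise unrelated elements has at most $n$ members. List it as
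  $y_1,\dots,y_n$, with repetitions if needed. By maximality, for each $x\in X$
  there is $k(x)$ with $x\sim_u y_{k(x)}$. Put $e(p)=u$, $e(r_k)=y_k$,
  $e(z_{x,k(x)})=1$, and give the other sharp atoms value $0$. This is a model of
  $\Sigma^n_X$. Taking the supremum over all choices, we get
  $\delta(\gamma_n)\le\pi_{\Sigma^n_X}(p)$.

  By Lemma~\ref{le:fin}(a), $\delta(\gamma_n)\le\pi_{\Sigma^n_L}(p)$. Let $U$ be the
  set of all $e(p)$, where $e$ is a model of $\Sigma^n_L$ for some $n$.
  Lemma~\ref{le:fin}(b) and distributivity at $1$ give $\bigvee U=1$. By
  Lemma~\ref{le:fin}(c), $\bigvee_{u\in U}u^2=1$. Finally, let $u=e(p)$ for a model
  $e$ of $\Sigma^n_L$. For each $x\in L$, the elements $e(z_{x,k})\in B$ have
  supremum $1$, and $x\sim_u e(r_k)$ on $e(z_{x,k})$. Hence $u^2\in N_B$ by
  Lemma~\ref{le:nets}.
\end{proof}

\begin{lemma}\label{le:nec2}
  If the lattice of $\LL$ is continuous with a countable basis, then $\LL$ is
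  precompact, and hence $B$-precompact.
\end{lemma}
\begin{proof}
  Let $u\ll1$. By Lemma~\ref{le:nets}, it suffices to find a finite $Y$ such that
  each $x$ satisfies $x\sim_u y$ for some $y\in Y$. Suppose there is none. Then
  there is a sequence $(x_i)$ with $u\nleq x_i\lra x_j$ for all $i<j$. The Lawson
  topology is compact and metrizable. Apply Ramsey's theorem to finite covers of
  $L$ with diameters tending to $0$ and pass to a diagonal subsequence. We may then
  assume that $x_i\lra x_j$ converges to some $\ell$ as $i\to\infty$, uniformly in
  $j>i$. Since $\up u$ is a neighborhood of $1$, we have $\ell\ne1$.

  Take any $v_0\ll1$. Choose $v_k\ll1$ with $v_{k-1}\le v_k^2$ for $k\ge1$, so that
  $v_0\le v_1\otimes\dots\otimes v_K$ for every $K$. By Lemma~\ref{le:fin}(b), there
  are $n_k$ with $v_k\le\gamma_{n_k}$. The finite sets
  $S_k=\{x_i\lra x_j;\,k\le i<j\le k+n_k\}$ then satisfy $v_k\le\bigvee S_k$. Using
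  sharp atoms $z_{k,s}$, let $\Sigma$ consist of
  \begin{align*}
    \textstyle\bigvee_{s\in S_k}z_{k,s},\qquad
    (p\otimes z_{k,s})\to\overline s\qquad(k\ge1,\ s\in S_k).
  \end{align*}
  For any $s_1\in S_1,\dots,s_K\in S_K$, the formulas with $k\le K$ have a model
  with $e(p)=s_1\otimes\dots\otimes s_K$. The supremum of these degrees is at least
  $v_0$. By Lemma~\ref{le:fin}(a), $v_0\le\pi_\Sigma(p)$.

  On the other hand, let $e$ be a model of $\Sigma$. The Boolean algebra $B$ is
  a continuous lattice and thus atomic. For each minimal non-zero $b\in B$, there
  are $s_k\in S_k$ with $b\le e(z_{k,s_k})$, and so $b\wedge e(p)\le s_k$. As $s_k$
  converges to $\ell$, we get $b\wedge e(p)\le\ell$. Hence $e(p)\le\ell$. It follows
  that $v_0\le\ell$ for all $v_0\ll1$, which contradicts $\ell\ne1$.
\end{proof}

Putting the two directions together, we obtain the main results.

\begin{theorem}[characterization]\label{th:main}
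  For a tame, e.g., distributive, complete residuated lattice $\LL$, the following
  are equivalent:
  \begin{enumerate}
  \item[(i)] the propositional logic over $\LL$ is Pavelka-style complete;
  \item[(ii)] the first-order logic over $\LL$ is Pavelka-style complete;
  \item[(iii)] the propositional logic over $\LL$ is finitary;
  \item[(iv)] $\LL$ is centrally precompact.
  \end{enumerate}
\end{theorem}
\begin{proof}
  By Theorem~\ref{th:suff}, (iv) implies (i) and (ii). Each of them implies (iii).
  By Lemmas~\ref{le:transfer}, \ref{le:nec1}, and~\ref{le:nec2}, (iii) implies (iv).
\end{proof}

\begin{theorem}[crisp equality]\label{th:eq}
  Let $\LL$ be tame. The first-order logic with crisp equality over $\LL$ is
  Pavelka-style complete iff the lattice of $\LL$ is continuous and $\to$ is
  continuous in the Lawson topology. If $\LL$ is also directly indecomposable, this
  condition is equivalent to those of Theorem~\ref{th:main}.
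\end{theorem}
\begin{proof}
  Use Theorems~\ref{th:top} and~\ref{th:suff}, and Lemmas~\ref{le:transfer},
  \ref{le:nec1}, and~\ref{le:nec2} with $B=\{0,1\}$. A directly indecomposable
  $\LL$ has no other Boolean part.
\end{proof}

\begin{remark}
  (a) By Lemma~\ref{le:tame}(d), an arbitrary $\LL$ is centrally precompact iff it
  is tame and its propositional logic is Pavelka-style complete. What we leave open
  is whether a structure which is not tame can have a complete logic.

  (b) The proof of necessity uses only the finiteness of proofs. Thus, for tame
  $\LL$, nothing is gained by dropping the requirement that rules preserve suprema.
  A single propositional language with infinitely many and more than $|L|$ atoms
  suffices for the argument.

  (c) The axioms and the degrees $v(\Delta,\psi)$ are defined by truth tables over
  $\LL$. We do not claim that they are computable or that they can be replaced by
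  finitely many schemata.
\end{remark}

\section{Application: Particular Structures of Degrees}\label{sec:appl}
We now evaluate the criterion in several classes of structures. In all of them,
propositional and first-order completeness coincide, so we simply speak of the
logic over $\LL$. The first item below shows that Pavelka's necessary condition for
chains is also sufficient.

\begin{corollary}
  The logic over $\LL$ is Pavelka-style complete
  \begin{enumerate}
  \item[(a)] iff $\to$ is continuous in the order topology, when $\LL$ is a chain;
  \item[(b)] iff $L$ is finite, when $1$ is compact, e.g., when $\LL$ satisfies the
    ascending chain condition or is the lattice of ideals of a commutative ring with
    unit;
  \item[(c)] iff $1$ is the supremum of those $u$ for which $[0,u]$ is finite, when
    $\LL$ is a directly indecomposable Heyting algebra.
  \end{enumerate}
\end{corollary}
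\begin{proof}
  All these structures are tame by Lemma~\ref{le:tame}. A chain has center
  $\{0,1\}$, so (a) follows from Theorem~\ref{th:eq}.

  In (b), suppose that $\LL$ is $B$-precompact. Since $N_B$ is directed, there is
  a $1$-net $F$. Each partition has only finitely many non-zero members, so $B$ is
  finite. Every $x$ equals $\bigvee_{a\in F}(\beta_a(x)\wedge a)$, and so $L$ is
  finite. Conversely, a finite $\LL$ is precompact.

  In (c), we have $\otimes=\wedge$. The only element of $[u\wedge a,a]$ below $u$ is
  $u\wedge a$. Hence $[0,u]$ is finite whenever there is a $u$-net. Conversely, if
  $[0,u]$ is finite, then $\{u\to y;\,y\le u\}$ is a $u$-net, because
  $u\wedge a\le x\le a$ for $a=u\to(u\wedge x)$.
\end{proof}

On a chain, continuity of the residuum in each argument amounts to the laws
\begin{align}
  \textstyle x\to\bigvee_j y_j=\bigvee_j(x\to y_j),\qquad
  \bigl(\bigwedge_j x_j\bigr)\to y=\bigvee_j(x_j\to y) \label{eq:cont}
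\end{align}
for non-empty families. Outside chains, these laws do not ensure completeness, even
for prelinear structures and countably many atoms.

\begin{example}
  Let $C$ be the complete Boolean algebra of regular open subsets of
  $\{0,1\}^\omega$ and denote its least element by $o$. Let $\LL$ be the Heyting
  algebra obtained by adding a new least element $0$ below $o$. On $C$, the residuum
  is the Boolean implication, and $x\to0=0$ for all $x\in C$. It follows that $\LL$
  is a G\"odel algebra and satisfies~\eqref{eq:cont}. Its center is $\{0,1\}$ and
  $[0,u]$ is infinite for all $u>o$. By (c), its logic is not Pavelka-style complete.

  The failure can be exhibited directly. Let $b_n^i\in C$ be the set of sequences
  whose $n$th term is $i$, and let
  \begin{align*}
    \Sigma=\bigl\{(p\wedge\neg q_n)\to\overline{b_n^0},\
    (p\wedge\neg\neg q_n)\to\overline{b_n^1};\ n\in\omega\bigr\}.
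  \end{align*}
  The value of $\neg q_n$ is always $0$ or $1$. So in each model there are $i_n$ with
  $e(p)\le\bigwedge_n b_n^{i_n}=o$, and $\val{p\to\overline o}_\Sigma=1$. For finite
  $\Sigma_0\subseteq\Sigma$, however, $\pi_{\Sigma_0}(p)=1$ and
  $\val{p\to\overline o}_{\Sigma_0}=o$. In every sound deductive system, the
  provability degree of $p\to\overline o$ from $\Sigma$ is therefore at most $o$.
\end{example}

Finally, we return to the setting of~\cite{Vy}. An \emph{algebra with $\LL$-order}
is an algebra with an $L$-valued relation $\preccurlyeq$ which is reflexive,
$\otimes$-transitive, and $\otimes$-compatible with the operations, and which
relates no two distinct elements to degree $1$ in both directions.

\begin{corollary}
  Consider first-order sentences with the single relation symbol $\preccurlyeq$ and
  arbitrary function symbols, interpreted in algebras with $\LL$-order. For tame
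  $\LL$, this logic is Pavelka-style complete iff $\LL$ is centrally precompact.
\end{corollary}
\begin{proof}
  Let $\LL$ be centrally precompact. Add the sentences expressing reflexivity,
  transitivity, and compatibility, as axioms to degree $1$, to the system of
  Theorem~\ref{th:suff}. In any model of these sentences, identify the elements
  related to degree $1$ in both directions. This gives an algebra with $\LL$-order in
  which all sentences keep their values. Hence the system is complete.

  Conversely, represent each propositional atom $p$ by $c_p\preccurlyeq d_p$, using
  its own pair of object constants. Every evaluation $e$ is realized on the set of
  these constants: give $c_p\preccurlyeq d_p$ the degree $e(p)$, the diagonal pairs
  $1$, and all other pairs $0$. Thus, completeness makes the propositional logic
  finitary, and Theorem~\ref{th:main} applies.
\end{proof}

\subsubsection*{Conclusions}
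We proved that the full propositional and first-order logics are Pavelka-style
complete over every centrally precompact structure of degrees, and over no other
tame structure. In particular, this determines all distributive complete residuated
lattices over which Pavelka's approach succeeds in all languages. Whether tameness
can be removed from the second statement remains open.

\end{document}
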